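# Discovery of non-gaussian linear causal models from a few variables at a time

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-gaussianity makes a linear causal model identifiable from observational data (Shimizu et al. 2005). The original argument applies independent component analysis (ICA) to data in which all variables are recorded together. We ask how many variables really have to be recorded together, if the answer is to hold for all coefficients and all non-gaussian distributions. ICA turns out to need four, but the Linear Non-Gaussian Acyclic Model (LiNGAM) needs only two. In acyclic models of any size, $k$ variables at a time tolerate exactly $2^{k-1}-2$ hidden confounders per variable. With feedback, and confounders counted per feedback component, the tolerance drops by exactly $k$ for odd $k\ge3$ and is unchanged for even $k\ge6$. We also give a polynomial-time algorithm which, under boundedness conditions, recovers a LiNGAM from an optimal, logarithmic number of observations of each pair.

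## 1 INTRODUCTION

Shimizu et al. (2005) showed that the ambiguities of gaussian linear causal models disappear when the disturbances are non-gaussian. Their method gives up a practical advantage of covariance-based analysis. A covariance matrix can be assembled from separate studies, each measuring two variables, whereas ICA is applied to complete data vectors. Is this loss necessary? How large must the studies be if they are to reveal the same mixing matrix as one study of all the variables?

Causal discovery from overlapping sets of variables has been considered by Tillman et al. (2008) and Hyttinen et al. (2012), and Huang et al. (2020) give sufficient conditions in the linear non-gaussian case. If no total effects cancel (*faithfulness*), ancestry can be read from two rows of the mixing matrix (Salehkaleybar et al. 2020). It follows that pairs identify a faithful LiNGAM with finite variances. Cumulants of pairs have also been used for generic parameters, in polytrees (Tramontano et al. 2022) and under confounding (Schkoda et al. 2024). Fourth-order ICA methods (Comon 1994) use four variables at a time, but rely on non-zero kurtoses.

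Here we determine the size that is necessary and sufficient, without faithfulness, genericity or moment assumptions. To our knowledge such thresholds have not been studied. The table shows how many confounders can be tolerated, counted as in section 2.

| Variables per study | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| Acyclic models | 0 | 2 | 6 | 14 | 30 | 62 |
| Models with feedback | fails | fails | between 2 and 6 | 9 | 30 | 55 |

Section 2 sets out the model. Section 3 gives the identification results, and section 4 shows that they are sharp. Section 5 presents the algorithm and section 6 concludes. The longer proofs are in the appendices.

## 2 LINEAR CAUSAL NETWORKS AND THEIR MARGINALS

We consider observed variables $x_1,\dots,x_n$ satisfying

$$\mathbf x=\mathbf{Bx}+\boldsymbol\Gamma\mathbf y+\mathbf e+\mathbf g, \tag{1}$$

under the following conditions:

1. $\mathbf B$ has zero diagonal and $\mathbf I-\mathbf B$ is invertible.
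2. Each hidden confounder $y_c$ has at least two children, i.e. each column of $\boldsymbol\Gamma$ has at least two non-zero entries.
3. The disturbances $e_i$ and the $y_c$ are mutually independent and non-gaussian, where constants count as gaussian. The vector $\mathbf g$ is gaussian, with arbitrary mean and covariance, and is independent of them.

LiNGAM is the case in which $\mathbf B$ is acyclic, there are no confounders, and $\mathbf g$ is constant.

Solving (1) gives the ICA form

$$\mathbf x=\mathbf{As}+\tilde{\mathbf g}, \tag{2}$$

with $\mathbf A=(\mathbf I-\mathbf B)^{-1}[\,\mathbf I\ \ \boldsymbol\Gamma\,]$, independent non-gaussian sources $s_j$, and an independent gaussian vector $\tilde{\mathbf g}$. We call the lines spanned by the non-zero columns $\mathbf a_j$ the *directions* of the model. The joint distribution determines the directions (Kagan et al. 1973; Eriksson and Koivunen 2004), and causal conclusions are then drawn from them (Shimizu et al. 2005; Hoyer et al. 2008; Lacerda et al. 2008).

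The *$k$-marginals* are the distributions of all sets of at most $k$ observed variables. A model is *$k$-identifiable* if every vector of the form (2) with the same $k$-marginals has the same directions. The competing vector may have any mixing matrix and any finite number of sources.

To measure confounding, arrange the variables in ordered *groups* so that no variable has a parent in a later group. For acyclic models we always use single variables, in a causal order. With feedback one can use the strongly connected components. A disturbance *belongs* to the group of its variable, and a confounder belongs to the earliest group containing one of its children. The same word applies to their columns of $\mathbf A$.

The model has *load at most $\ell$* if, for some such arrangement, at most $\ell$ confounders belong to each group. In an acyclic model this holds whenever each variable has at most $\ell$ hidden parents. The total number of confounders may grow with $n$.

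## 3 MODEL IDENTIFICATION FROM MARGINALS

In the next two theorems, the models may have any number of variables.

**Theorem 1** *All acyclic models of load at most $\ell$ are $k$-identifiable if and only if $\ell\le2^{k-1}-2$.*

**Theorem 2** *When feedback is allowed, all models of load at most $\ell$ are $k$-identifiable*

- *for odd $k\ge3$, if and only if $\ell\le2^{k-1}-k-2$;*
- *for even $k\ge6$, if and only if $\ell\le2^{k-1}-2$;*
- *for $k=4$, if $\ell\le2$, and not if $\ell\ge7$.*

*In particular, square invertible ICA models are always 4-identifiable, but not always 3-identifiable.*

The growth with $\ell$ is due to special coefficients.

**Theorem 3** *Fix an acyclic $\mathbf B$ and the zero pattern of $\boldsymbol\Gamma$. For almost all values of the other entries of $\boldsymbol\Gamma$, the model is 3-identifiable whatever the source distributions. The number three cannot be replaced by two.*

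For LiNGAM, pairs determine the coefficients and also exclude every explanation by feedback or by non-gaussian confounders.

**Corollary** *If a model of the form (1) has the same 2-marginals as a LiNGAM, then it has the same matrix $\mathbf B$ and no confounders $y_c$.*

Proof: Let the competing model have coefficients $\mathbf B'$. By Theorem 1 it has the same $n$ directions, so $\mathbf I-\mathbf B'$ arises by permuting and rescaling the rows of $\mathbf I-\mathbf B$. Only the identity permutation leaves the diagonal free of zeros (Shimizu et al. 2005, Lemma 1). The unit diagonals then give $\mathbf B'=\mathbf B$. A confounder whose column is parallel to a column of $(\mathbf I-\mathbf B)^{-1}$ would have only one child. ∎

We prove the theorems by reducing them to a finite problem. A *$d$-trade* is a non-zero, finitely supported signed measure on $\mathbb R^n$ whose marginals on at most $d$ coordinates all vanish. Its *positive points* are the points of positive mass.

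**Lemma 1** *If a model is not $k$-identifiable, there are a group $G$, an index $i\in G$, and a $(k-1)$-trade whose positive points are columns belonging to $G$, rescaled to have $i$-th entry one.*

The proof is in Appendix A. The next lemma is a classical bound from design theory (cf. Frankl and Pach 1983).

**Lemma 2** *A $d$-trade has at least $2^d$ positive points.*

Proof: A 0-trade has total mass zero, so it has a positive and a negative point. Call a non-zero restriction to a set $\{z_h=c\}$ a *slice*. For $d\ge1$, every slice of a $d$-trade is a $(d-1)$-trade. Some coordinate takes two values on the support, which gives two disjoint slices, and induction applies. ∎

Call a function *additive* if it is a sum of functions of single coordinates. Appendix B proves the following.

**Lemma 3** *For $d\ge2$, there are $2^d-d-2$ functions on the positive points of a $d$-trade which are linearly independent modulo additive functions.*

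*Sufficiency in Theorem 1.* At most $\ell+1$ columns belong to a group. If identification fails, Lemmas 1 and 2 give $\ell+1\ge2^{k-1}$.

*Sufficiency in Theorem 2.* Let $X$ be a set of columns belonging to $G$, each possibly rescaled. Let $\operatorname{null}(X)$ be the dimension of the space of linear relations among their restrictions to the rows in $G$. Equivalently, it is the largest number of functions on $X$ which are independent modulo linear functions of the coordinates in $G$. On these rows, the disturbance columns of $G$ form the invertible matrix $(\mathbf I-\mathbf B_{GG})^{-1}$. Hence

$$\operatorname{null}(X)\le\ell. \tag{3}$$

If identification fails and $k\ge3$, Lemmas 1 and 3 give $\ell\ge2^{k-1}-k-1$. This covers odd $k$ and $k=4$. Even $k\ge6$ is treated in Appendix C.

*Sufficiency in Theorem 3.* Suppose that $y_c$ has earliest child $i$ and another child $h$. The $h$-th entry of its rescaled column is $(\Gamma_{hc}+r)/\Gamma_{ic}$. Neither $r$ nor any other column involves $\Gamma_{hc}$. So, for almost all $\boldsymbol\Gamma$, no other rescaled column of the group has the same $h$-th entry. If this column were a positive point of the 2-trade in Lemma 1, the slice through it would be a 1-trade with one positive point, contrary to Lemma 2. Only the disturbance column is left, but a 2-trade needs four positive points.

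## 4 MODELS WHICH CANNOT BE TOLD APART

Both constructions below are based on the half fractions of a two-level factorial design.

**Acyclic models.** Let $n=k+1$ and let $\mathbf u_i$ be the unit vectors. Take independent, identically distributed non-gaussian sources $s$ and $s_{\mathbf z}$, for $\mathbf z\in\{0,1\}^n$. Set

$$\mathbf x=\mathbf u_ns+\sum_{\mathbf z\text{ odd}}\mathbf z\,s_{\mathbf z},\qquad \mathbf x'=\mathbf u_ns+\sum_{\mathbf z\text{ even}}\mathbf z\,s_{\mathbf z},$$

where parity refers to the number of ones. Deleting any coordinate maps each parity class bijectively onto $\{0,1\}^k$, so the $k$-marginals agree. The direction $\mathbf u_1$ occurs only in $\mathbf x$.

In $\mathbf x$, take the unit vectors as disturbance columns, merging the two copies of $\mathbf u_n$. Then $\mathbf B=\mathbf 0$, and each variable has $2^{k-1}-1$ hidden parents. In $\mathbf x'$, take $\mathbf u_n$ and the $\mathbf u_i+\mathbf u_n$, $i<n$, as disturbance columns. The load is again at most $2^{k-1}-1$, but now *every other variable is a direct cause of $x_n$*.

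This proves necessity in Theorem 1, even when the load is replaced by the number of hidden parents. It also proves the negative statements for even $k$ in Theorem 2. For $k=2$, the first model has one confounder with three children. Rescaling the variables gives it arbitrary non-zero coefficients, which completes Theorem 3.

**Models with feedback.** Let $k\ge3$ be odd, so that $n=k+1$ is even. From each pair $\pm\mathbf z$ in $\{-1,1\}^n$ with $\prod_hz_h=1$, choose one vector as a column of $\mathbf A$. Use identically distributed symmetric sources. Define $\mathbf A'$ in the same way from the vectors with product $-1$.

Changing the sign of any one variable turns the first distribution into the second. Each $k$-marginal omits a variable, so the $k$-marginals agree, although no direction is shared. For $k=3$ the matrices are

$$\begin{pmatrix}1&1&1&1\\1&1&-1&-1\\1&-1&1&-1\\1&-1&-1&1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1&1&1&1\\1&1&-1&-1\\1&-1&1&-1\\-1&1&1&-1\end{pmatrix}.$$

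In general the rows of $\mathbf A$ are orthogonal, so some $n$ of its $2^{k-1}$ columns form an invertible matrix. Order and scale them so that the inverse has unit diagonal, and call this inverse $\mathbf I-\mathbf B$. The other $2^{k-1}-k-1$ columns are confounders. This proves necessity for odd $k$.

## 5 PAIRWISE DISCOVERY ALGORITHM

We now estimate a centered LiNGAM from $m$ independent observations of each pair. Write $\mathbf W=\mathbf I-\mathbf B=\mathbf A^{-1}$, and let $v_j$ and $\kappa_j$ be the variance and fourth cumulant of $e_j$. For known $L\ge1$ and $\beta\in(0,1]$, we assume:

1. The absolute row and column sums of $\mathbf A$ and $\mathbf W$ are at most $L$.
2. $v_j\ge1/L$, $|\kappa_j|\ge1/L$ and $Ee_j^8\le L$.
3. Every non-zero $b_{ij}$ has absolute value at least $\beta$.

Total effects may cancel, and the $\kappa_j$ may have different signs. Below, $c,C,C_0,C_1$ are positive constants depending only on $L$. The algorithm uses the pairwise quantities

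$$\Sigma_{ih}=\operatorname{cov}(x_i,x_h)=\sum_jv_ja_{ij}a_{hj},$$
$$P_{ih}=\operatorname{cum}(x_i,x_i,x_i,x_h)=\sum_j\kappa_ja_{ij}^3a_{hj}, \tag{4}$$
$$Q_{ih}=\operatorname{cum}(x_i,x_i,x_h,x_h)=\sum_j\kappa_ja_{ij}^2a_{hj}^2.$$

---

Pairwise LiNGAM algorithm, with failure probability $p$

1. Compute $\widehat{\boldsymbol\Sigma},\widehat{\mathbf P},\widehat{\mathbf Q}$ from median-of-means estimates of the moments. Set $\eta=C_0\sqrt{\log(n/p)/m}$ and $S=\emptyset$.

2. Subtract from these matrices the estimated terms $j\in S$ of the sums (4), obtaining $\boldsymbol\Sigma^S,\mathbf P^S,\mathbf Q^S$.

3. With $\rho_{ih}=\Sigma^S_{ih}/\Sigma^S_{ii}$, choose an $i\notin S$ minimizing
$$T(i)=\max_{h\notin S}\ \max\big\{|P^S_{ih}-\rho_{ih}P^S_{ii}|,\ |Q^S_{ih}-\rho_{ih}^2P^S_{ii}|\big\}.$$

4. By linear programming, find $\mathbf w$ supported on $S\cup\{i\}$ with $w_i=1$, $\|\mathbf w\|_1\le L$, and $|(\widehat{\boldsymbol\Sigma}\mathbf w)_j|\le L\eta$ for $j\in S$. Set $\hat b_{ij}=-w_j$ if $j\in S$ and $|w_j|\ge\beta/2$, and $\hat b_{ij}=0$ otherwise.

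5. Set $\hat v_i=(\widehat{\boldsymbol\Sigma}\mathbf w)_i$, $\hat\kappa_i=(\widehat{\mathbf P}\mathbf w)_i$ and $\hat{\mathbf a}_i=\widehat{\boldsymbol\Sigma}\mathbf w/\hat v_i$. Replace entries of $\hat{\mathbf a}_i$ of absolute value below $2C_1\eta$ by zero. Add $i$ to $S$, and return to step 2 if variables remain.

---

Removing one root at a time follows Shimizu et al. (2011). Related moment criteria appear in Wang and Drton (2020) and Tramontano et al. (2022), and the subtraction of cumulants in Schkoda et al. (2024). Step 4 is a variant of the Dantzig selector (Candès and Tao 2007).

**Theorem 4** *If $m\ge C\beta^{-2}\log(n/p)$, then with probability at least $1-p$ this polynomial-time algorithm returns the exact graph, with $\max_{ij}|\hat b_{ij}-b_{ij}|\le C\sqrt{\log(n/p)/m}$. For large $L$ and $n$, any method which finds the graph with probability $2/3$ needs $m\ge c\beta^{-2}\log n$, even if it receives $m$ complete vectors instead.*

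Appendix D contains the proof.

## 6 CONCLUSIONS AND FUTURE WORK

LiNGAM needs information beyond the covariance matrix, but it does not need larger studies than covariance-based methods do. This is a consequence of acyclicity, since general ICA needs four variables at a time. Under confounding, the required study size grows logarithmically with the load and does not depend on the size of the network.

One case remains open. With feedback and $3\le\ell\le6$, five variables suffice and three do not, and we have not decided whether four suffice. Our results on confounded models concern exact distributions, so finite-sample rates for them are still needed. The algorithm has not been evaluated empirically.

## A PROOF OF THE REDUCTION TO TRADES

Let $V$ be the space of germs at zero of continuous complex functions of one real variable, modulo polynomials. For a random variable $s$, let $[s]\in V$ be the class of its log characteristic function. For $c\ne0$, let $D_c$ be the invertible linear map $\psi(t)\mapsto\psi(ct)$ on $V$, so that $D_c[s]=[cs]$.

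For each $i$, define a $V$-valued measure on the hyperplane $z_i=1$ by

$$\nu_i=\sum_{j:\,a_{ij}\ne0}[a_{ij}s_j]\,\delta_{\mathbf a_j/a_{ij}}.$$

Define $\nu_i'$ likewise for a competitor with the same $k$-marginals, and put $\sigma_i=\nu_i-\nu_i'$. We need three facts.

**(a)** *Every marginal of $\sigma_i$ on at most $k-1$ coordinates vanishes.*

Add $i$ to these coordinates and call the resulting set $K$. Subtract the two expressions for the log characteristic function of $\mathbf x_K$, and collect the columns whose restrictions to $K$ are proportional. Near $\mathbf t=\mathbf 0$ this gives

$$\sum_{\mathbf z}f_{\mathbf z}(\mathbf t\cdot\mathbf z)=\text{a polynomial of degree at most two}.$$

Here the $f_{\mathbf z}$ are continuous, and the $\mathbf z\in\mathbb R^K$ are non-zero and pairwise non-proportional, with $z_i\in\{0,1\}$.

We use the classical differencing argument (Kagan et al. 1973). Fix $\mathbf z$. For each other $\mathbf z'$, take a finite difference with step $\theta\mathbf h$, where $\mathbf h\cdot\mathbf z'=0$ and $\mathbf h\cdot\mathbf z=1$. Take three further differences with $\mathbf h\cdot\mathbf z=1$. All other terms disappear, so a difference of $f_{\mathbf z}$ of fixed order vanishes near zero for all small $\theta$. Hence $f_{\mathbf z}$ is a polynomial near zero. When $z_i=1$, its class in $V$ is exactly the mass of the marginal of $\sigma_i$ at $\mathbf z$. This proves (a).

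**(b)** *If $z_i=1$ and $z_h\ne0$, then $\sigma_h(\mathbf z/z_h)=D_{z_h}\sigma_i(\mathbf z)$.*

Both sides collect the columns parallel to $\mathbf z$, and for these $a_{hj}=z_ha_{ij}$.

**(c)** *There is a $\mathbb Q$-linear real functional $\Lambda$, on the rational span of the classes $[a_{ij}s_j]$ and $[a'_{ij}s'_j]$ occurring above, which is positive on each of them and non-zero on each non-zero mass $\sigma_i(\mathbf z)$.*

Suppose that a non-trivial combination of these classes with non-negative rational coefficients vanished. Clearing denominators, we would obtain a sum of independent non-gaussian variables whose characteristic function is the exponential of a polynomial near zero. By Marcinkiewicz's theorem this sum is gaussian. By Cramér's theorem so is each summand, a contradiction (for both theorems see Kagan et al. 1973).

The span is finite-dimensional, so Gordan's theorem of the alternative, applied over $\mathbb Q$, gives a functional which is positive on all the classes. A small perturbation meets the finitely many remaining conditions. This proves (c).

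By (c), the support of $\nu_i$ consists of all rescaled columns with $a_{ij}\ne0$, and similarly for $\nu'_i$. If the two sets of directions differ, some $\sigma_i$ is therefore non-zero. Let $G$ be the earliest group containing such an index.

For any $i\in G$ with $\sigma_i\ne0$, the measure $\Lambda\sigma_i$ is a $(k-1)$-trade with the same support as $\sigma_i$. Its positive points are rescaled columns of $\mathbf A$. Columns belonging to later groups have $i$-th entry zero, so they do not occur. A column belonging to an earlier group has a non-zero entry in some row $h$ of that group. Since $\sigma_h=0$, it is excluded by (b). Lemma 1 follows. ∎

## B PROOF OF THE DIMENSION BOUND

We adapt the counting behind Rao's (1947) bound for orthogonal arrays. Say that a function has *order $d$* if it is a sum of functions of at most $d$ coordinates each. Such a function integrates to zero against a $d$-trade $\sigma$. This has a useful consequence:

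**Transfer rule.** *If $q$ vanishes on the positive points of $\sigma$ and $q^2$ has order $d$, then $q$ vanishes on the whole support.*

Since $2^d-d-2$ increases for $d\ge2$, we may assume that $\sigma$ is not a $(d+1)$-trade. Then there are a set $I$ of $d+1$ coordinates and values $c_h$ such that $\int\chi_I\,d\sigma\ne0$. Here $\chi_J$ denotes the indicator of $\{z_h=c_h\text{ for all }h\in J\}$.

Define a family $\mathcal J$ of subsets of $I$. For even $d$, take the sets with $|J|\le d/2$. For odd $d$, fix $h_0\in I$ and take the sets with $|J\setminus\{h_0\}|\le(d-1)/2$. In both cases $\mathcal J$ has $2^d$ members, including the $d+2$ sets of size at most one. Each member has size at most $d-1$, and each union of two members has size at most $d$.

We claim that the $\chi_J$ with $J\in\mathcal J$ and $|J|\ge2$ are the functions required. Suppose that

$$q=\alpha+\sum_{J\in\mathcal J,\ |J|\ge2}r_J\chi_J$$

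vanishes on the positive points, where $\alpha$ is additive and some $r_J\ne0$. Since $q^2$ has order $d$, the function $q$ vanishes on the whole support.

Choose a largest $J$ with $r_J\ne0$. Every term of $q\chi_{I\setminus J}$ other than $r_J\chi_I$ has order $d$. Integrating gives $r_J\int\chi_I\,d\sigma=0$, a contradiction. This proves Lemma 3. ∎

## C FEEDBACK WITH AN EVEN NUMBER OF VARIABLES

Let $k\ge6$ be even and $\ell\le2^{k-1}-2$, and suppose that identification fails. Replace each of the two random vectors by the difference of two independent copies. This preserves the columns and the equality of the $k$-marginals. The sources become symmetric, and remain non-gaussian by Cramér's theorem. Thus $D_{-c}=D_c$ on all masses.

Take $\sigma_i$ and $G$ from Appendix A. In the first three steps we identify $\sigma_i$ with $\Lambda\sigma_i$. Put $N=2^{k-2}-k$, the bound of Lemma 3 for a $(k-2)$-trade.

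**Step 1.** *For $i\in G$, no coordinate takes three values on the support of $\sigma_i$.*

Otherwise $\sigma_i$ has three parallel slices. Each supplies $N$ functions by Lemma 3, which we extend by zero. Together these are independent modulo additive functions. It is enough to find one more, because $3N+1\ge2^{k-1}-1$ for $k\ge6$, contradicting (3).

If the first slice is a $(k-1)$-trade, it supplies more than $N$ functions. If not, let $\xi$ be its indicator. There is a set $I$ with $|I|=k-1$ and $\int\xi\chi_I\,d\sigma_i\ne0$, for suitable values $c_h$. Pick $h\in I$ and add the function $\xi\chi_{\{h\}}$. It is additive on each slice, so in any relation modulo additive functions the other $3N$ coefficients vanish.

It remains to exclude that $\xi\chi_{\{h\}}+\alpha$ vanishes on the positive points for an additive $\alpha$. The square of this function has order $4\le k-1$, so the function would vanish on the whole support. Integrating it against $\chi_{I\setminus\{h\}}$ would give $\int\xi\chi_I\,d\sigma_i=0$, a contradiction.

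**Step 2.** *If $i,o\in G$ and $\sigma_i\ne0$, then $\sigma_o$ has no support point with $z_i=0$.*

Otherwise, the positive points of $\sigma_i$ and those of the slice $z_i=0$ of $\sigma_o$ give disjoint sets of columns. The nullity of their union is at least the sum of their nullities. By Lemma 3 this is at least $(2^{k-1}-k-1)+N>\ell$, contradicting (3).

**Step 3.** *Fix $i\in G$ with $\sigma_i\ne0$. Then $\sigma_i$ has a non-zero marginal on a set $I$ of $k$ coordinates which meets $G$.*

By Lemma 3 and (3), $\sigma_i$ is not a $k$-trade, so some marginal on $k$ coordinates is non-zero. Suppose that all those meeting $G$ vanish. Use the notation of Appendix B with $d=k-1$, and consider a relation on the positive points,

$$\alpha+\sum_{\emptyset\ne J\in\mathcal J}r_J\chi_J=0,$$

with $\alpha$ linear in the coordinates in $G$. Appendix B gives $r_J=0$ for $|J|\ge2$, and the transfer rule extends the relation to the whole support. Integrate it against $\chi_{I\setminus\{h\}}$ for $h\in I$. The term with $\alpha$ vanishes by supposition, so $r_{\{h\}}=0$. We have found $2^{k-1}-1$ independent functions, contradicting (3).

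**Step 4.** We return to $V$-valued masses. By Step 1, each coordinate in $I$ takes at most two values. By (a), the marginal on $I$ sums to zero along each coordinate. It is therefore carried by all $2^k$ corners of a box, with alternating masses $\pm\omega$, where $\omega\ne0$.

Choose $o\in I\cap G$, and let $z_o$ take the values $a$ and $b$. At least one is non-zero, so $\sigma_o\ne0$ by (b). Applying Step 2 in both directions shows that $a,b\ne0$, and that $\mathbf z\mapsto\mathbf z/z_o$ maps the support of $\sigma_i$ onto that of $\sigma_o$.

Let another coordinate $h\in I$ take the values $c$ and $c'$. On the support of $\sigma_o$ it takes the values $c/a$, $c'/a$, $c/b$ and $c'/b$. By Step 1 only two of these are distinct. Multiplication by $b/a\ne1$ thus permutes $\{c,c'\}$. It cannot fix both values, so it exchanges them, giving $b=-a$ and $c'=-c$.

The box is therefore symmetric about the origin. Since $k$ is even, opposite corners have equal masses. In the marginal of $\sigma_o$ on the $k-1$ coordinates $I\setminus\{o\}$, exactly the opposite corners merge. Each merged point has mass $\pm(D_a\omega+D_{-a}\omega)=\pm2D_a\omega\ne0$. This contradicts (a) and completes Theorem 2. ∎

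## D ANALYSIS OF THE ALGORITHM

Suppose that $S$ contains all ancestors of its members, and let $R$ be its complement.

**Exact scores.** With exact inputs, step 2 leaves the sums (4) over $j\in R$. If $i$ has no parent in $R$, then $a_{ij}=0$ for $j\in R\setminus\{i\}$, and $T(i)=0$.

Now let $i$ have a parent in $R$. We show that $T=T(i)>c_0\beta$ for a small constant $c_0$ depending only on $L$. Suppose not, and put $\lambda=P^S_{ii}/\Sigma^S_{ii}$. For all $h\in R$,

$$P^S_{ih}-\rho_{ih}P^S_{ii}=\sum_{j\in R}a_{hj}\,a_{ij}(\kappa_ja_{ij}^2-\lambda v_j).$$

Since $\mathbf A_{RR}^{-1}=\mathbf W_{RR}$, we obtain

$$|a_{ij}|\,|\kappa_ja_{ij}^2-\lambda v_j|\le LT\qquad(j\in R). \tag{5}$$

Taking $j=i$ shows that $|\lambda|\ge c$ and that $\lambda$ has the sign of $\kappa_i$. We take this sign to be positive; the other case is symmetric.

Let $h$ be the last parent of $i$ within $R$ in a causal order. Then $|a_{ih}|=|b_{ih}|\ge\beta$, so (5) gives $\kappa_ha_{ih}^2\ge c$. It also gives $|a_{ij}|\le CT$ whenever $\kappa_j<0$. With $\rho=\rho_{ih}$, which is bounded by $C$, we have

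$$\sum_{j\in R}\kappa_ja_{ij}^2(a_{hj}-\rho a_{ij})^2=(Q^S_{ih}-\rho^2P^S_{ii})-2\rho(P^S_{ih}-\rho P^S_{ii})\le CT.$$

Since $a_{hi}=0$, the terms $j=i$ and $j=h$ total at least $c\{\rho^2+(1-\rho a_{ih})^2\}\ge c/(1+L^2)$. The negative terms total at least $-CT^2$. This is impossible when $c_0$ is small.

**Estimation error.** We have $Ex_i^8\le L^9$. The median-of-means bound and a union bound therefore make all entries in step 1 accurate to $\eta$, with probability at least $1-p$. We work on this event. By the condition on $m$, the ratio $\eta/\beta$ is as small as we require.

Suppose that step 3 has chosen an $i$ without parents in $R$. The $i$-th row $\mathbf w^*$ of $\mathbf W$ satisfies $\boldsymbol\Sigma\mathbf w^*=v_i\mathbf a_i$, which vanishes on $S$, and $(\mathbf P\mathbf w^*)_i=\kappa_i$. Hence $\mathbf w^*$ is feasible in step 4. Any feasible $\mathbf w$ satisfies

$$\|\boldsymbol\Sigma_{SS}(\mathbf w-\mathbf w^*)_S\|_\infty\le2L\eta.$$

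The matrix $\boldsymbol\Sigma_{SS}^{-1}=\mathbf W_{SS}^T\operatorname{diag}(1/v_j)\mathbf W_{SS}$ has absolute row sums at most $L^3$. Thus $\|\mathbf w-\mathbf w^*\|_\infty\le2L^4\eta$, and step 4 finds exactly the parents of $i$.

The absolute row sums of $\boldsymbol\Sigma$ and $\mathbf P$ are bounded by $C$. So, before thresholding, all estimates in step 5 are accurate to $C_1\eta$, which defines $C_1$. After thresholding, $|\hat a_{hi}-a_{hi}|\le3C_1\eta$ and $|\hat a_{hi}|\le2|a_{hi}|$. None of these bounds depends on the errors of earlier rounds.

Each term subtracted in step 2 consequently has error at most $C\eta(|a_{ij}|+|a_{hj}|)$, and the sum over $j$ is at most $C\eta$. The exact denominators satisfy $\Sigma^S_{ii}\ge1/L$, so every score is accurate to $C\eta<c_0\beta/2$. Step 3 therefore again chooses a variable without remaining parents. Induction from $S=\emptyset$ proves the upper bound.

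**Lower bound.** Consider the $n(n-1)$ models with logistic disturbances and a single edge of weight $\beta$. The logistic log density has a bounded second derivative. Each model's data therefore have Kullback–Leibler divergence at most $Cm\beta^2$ from those of the empty graph. This holds for $m$ complete vectors, and also for independent studies of pairs, since only one pair changes its joint dependence if the child's marginal is held fixed as follows.

For the pairwise studies, replace the logistic law by that of a fixed symmetric Lévy process at time one, with a gaussian part and a Lévy density $e^{-|t|}/|t|$. This law is self-decomposable: for $\beta\le1/2$ it is the law of $\beta s+e$, where $s$ has the same law and $e$ is independent. Explicitly, $e$ is the sum of a $N(0,1-\beta^2)$ variable and a variable which is zero with probability $\beta^2$ and standard Laplace otherwise. Give the child this disturbance. The assumptions hold for large $L$, and only the study of the two endpoints is affected.

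Let $f$ be the density of $s$, a standard gaussian plus a standard Laplace variable. Its logarithm has a bounded second derivative. The density $f_e$ of $e$ satisfies $|f_e-f|\le C\beta^2f$, because the variance and the mixture weight each change by $\beta^2$. Hence the divergence per observation is at most $\mathrm{KL}(f_e\|f)+C\beta^2Es^2\le C\beta^2$. Fano's inequality now gives $m\ge c\beta^{-2}\log n$ in both sampling schemes. For $\beta>1/2$, use the construction with weight $1/2$, give half of the variables twice the scale, and allow only the $\lfloor n^2/4\rfloor$ edges into that half from the other, which then have weight one. ∎
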